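# Bounded Loss in Symmetric Games without Observing Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind play, a learner repeatedly plays an unknown symmetric zero-sum game with $n$ actions, and sees the opponent's actions but no payoffs. Feldman, Kalai, and Tennenholtz (2010) showed that the learner can keep its loss over $T$ rounds to $O(n\sqrt T)$. We show that the loss stays bounded if the opponent's action never loses in expectation to the learner's mixed strategy, and we determine the optimal bound up to logarithmic factors. An efficient deterministic algorithm loses $O(n^2\log n)$ for every $T$, while every randomized algorithm can be made to lose $\Omega(n^2/\log^2 n)$. The lower bound holds even if the opponent always earns a constant fraction of the best-response payoff. Against exact best responses, by contrast, expected loss $O(n^{3/2}\log n)$ is achievable, which is polynomially less than the number of unknown payoffs. Our first algorithm also tolerates losing moves by the opponent, and this yields bounded loss in Markov games with unknown transitions.

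## 1 Introduction

A newcomer to a competitive environment can often see what an experienced rival does long before it can measure what anyone earns. A firm sees its competitor's prices, for example, while the effect on long-term profit stays hidden. *Blind play* models this situation as a repeated symmetric game in which one player knows the payoffs and the other observes only actions. It was introduced by Feldman et al. [9] and has since been studied for Markov games [1] and for behaviorally biased opponents [4].

Concretely, let $M\in[-1,1]^{n\times n}$ be an unknown skew-symmetric matrix, where $M_{ji}$ is the amount that action $j$ wins from action $i$. In round $t$, the learner announces a mixed strategy $x_t$, and the opponent, who knows $M$, chooses an action $j_t$. The learner sees $j_t$ and nothing else. Its total loss is $R_T=\sum_{t=1}^T(Mx_t)_{j_t}$. A learner who knew $M$ could guarantee $R_T\le0$, so $R_T$ measures the price of not knowing the game.

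The Copycat strategy of Feldman et al. [9] achieves $R_T=O(n\sqrt T)$ against every opponent, and Ablin and Cohen [1] extend this type of guarantee to Markov games. These bounds allow the opponent to hide its knowledge by making losing moves. An opponent who uses its knowledge in every round reveals more, but to our knowledge no better bound has been established for that case, even for an opponent who always best-responds. This leaves a basic question open: *against such an opponent, is the price of not knowing the game finite, and how does it depend on the number of actions?*

**Table 1.** Total loss over $T$ rounds or episodes. Here $\Delta_T\le T$ is the amount the opponent concedes in its losing rounds. In the last row, $H$ is the episode length and $S$ is the number of states per step.

| Opponent | Earlier bound | This paper |
|---|---|---|
| Arbitrary | $O(n\sqrt T)$ [9] | $O\big(n^2\log(nT)+n\sqrt{\Delta_T\log(nT)}\big)$ |
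| Non-losing | $O(n\sqrt T)$ [9] | $O(n^2\log n)$ and $\Omega(\min\{T,n^2/\log^2n\})$ |
| Best-responding | $O(n\sqrt T)$ [9] | $O(n^{3/2}\log n)$ |
| Best-responding, Markov game | grows as $\sqrt T$ [1] | $O(H^2Sn^2\log(HSn))$ |

### 1.1 Our contributions

We first list the results and then describe the ideas behind them.

1. **Bounded loss.** A deterministic algorithm loses $O(n^2\log n)$ against any non-losing opponent, whatever the horizon (Theorem 1).
2. **Robustness to losing moves.** Its guarantee degrades with the square root of the amount the opponent concedes (Theorem 2).
3. **A nearly matching lower bound.** Every algorithm, randomized or not, can be forced to lose $\Omega(n^2/\log^2n)$ (Theorem 3). The minimax loss against non-losing opponents is therefore $\widetilde\Theta(n^2)$.
4. **Smaller loss against best responses.** If the opponent best-responds exactly, expected loss $O(n^{3/2}\log n)$ is achievable (Theorem 4). Exact and constant-factor best responses are thus polynomially separated.
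5. **Applications.** We obtain bounded loss in Markov games (Corollary 1). We also show that $O(n^2\log(n/\varepsilon))$ best-response queries suffice to find an approximate Nash equilibrium of a general bimatrix game, which is nearly optimal (Corollary 2).

**Our core idea: every reply is a cut.** Suppose the learner plays an equilibrium of an estimated game. No reply wins in the estimated game, and a non-losing reply does not lose in the true game. The reply therefore gives a hyperplane separating the estimate from the truth, and the learner's loss is the amount by which the truth clears that hyperplane. A second-order update keeps the sum of these amounts bounded.

**Lower bound.** We hide about $n/\log n$ successive sets of strong actions. Each set has its own hidden sequence of about $n/\log n$ counters. A randomized learner could skip through this structure by testing individual actions. We prevent that by adding a random tournament, which lets the opponent punish any concentrated strategy without revealing anything hidden.

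**Best responses.** An exact best response identifies a subgradient of a convex function, although the learner never sees its coordinates. Imitating the opponent's perturbed empirical play then reaches exploitability $O(n^{-1/2})$ cheaply. We make all subsequent cuts close to the resulting strategy, where each costs only $O(n^{-1/2})$.

**Organization.** Section 2 defines the problem. Sections 3 and 4 analyze the first algorithm. Section 5 proves the lower bound, and Section 6 treats best-responding opponents. Section 7 gives the applications, and Section 8 discusses computation.

### 1.2 Related work

Feldman et al. [9] play an equilibrium of a surrogate game built from counts of action pairs. Ablin and Cohen [1] recast this as online gradient descent over skew-symmetric matrices, and we use the same reduction. Blum and Dutz [4] show how to beat opponents who follow specific predictable rules. Our opponent may reply to the learner's current mixed strategy and cannot be beaten.

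The cutting problem in Section 3 also arises in contextual recommendation, or online inverse linear optimization. In dimension $d$, it admits $O(d\log T)$ regret [11, 20, 18], and combining those results with the reduction above would give loss $O(n^2\log T)$. Our Lemma 1 is a weighted form of Sakaue's potential inequality [18] for the second-order perceptron [6], and Section 4 follows the self-bounding argument of [18, 20]. The device that removes $\log T$, an inflated rank-one update analyzed with a bounded trace potential, is due to Cai et al. [5]. Later work gives $O(\sqrt d)$ regret for parameters of unit norm [14, 19]. This corresponds to $n^2$ in our scaling, so it could at most remove the factor $\log n$ from Theorem 1. Our main technical contributions are Theorems 3 and 4, which rely on the structure of games.

Fictitious play needs only the identities of best responses, but it can converge very slowly [7]. Hazan and Koren [15] study zero-sum games when best responses and payoff values can both be queried. With best responses alone, Goldberg and Marmolejo-Cossío [10] obtain polynomial query bounds for bimatrix games in which one player has a constant number of actions. Alanqary et al. [2] study a related problem in which a moderator learns to make recommendations that players have little incentive to disobey.

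## 2 Problem setting and background

Let $n\ge2$. A mixed strategy is a probability vector on $[n]$, and $x(B)=\sum_{i\in B}x_i$. We write $e_j$ for the $j$-th basis vector and $\|v\|_A=\sqrt{v^\top Av}$.

In round $t$, the learner announces $x_t$, which may depend on past observations and on its own randomness. The opponent then chooses $j_t$, knowing $M$, $x_t$, and the history. We set
$$r_t=(Mx_t)_{j_t},\qquad R_T=\sum_{t=1}^Tr_t,\qquad f(v)=\max_j(Mv)_j .$$
The function $f$ is convex and positively homogeneous. For a mixed strategy $x$, we call $f(x)$ its *exploitability*. Since $x^\top Mx=0$, we have $0\le f(x)\le1$.

**Definition 1.** The opponent is *non-losing* if $r_t\ge0$ for all $t$. It is *best-responding* if $r_t=f(x_t)$ for all $t$, with ties broken arbitrarily.

Every best-responding opponent is non-losing. We will repeatedly use one consequence of the minimax theorem: for every skew-symmetric matrix $C$, there is a mixed strategy $x$ with $Cx\le0$ coordinatewise.

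**Linear payoff models.** Sections 3 and 4 hold in a more general setting. Before round $t$, the learner sees features $\varphi_t(j,i)=-\varphi_t(i,j)\in\mathbb R^d$, which may be chosen adversarially. The round's payoff matrix is $M_t(j,i)=\langle u,\varphi_t(j,i)\rangle$ for a fixed unknown $u$, and $r_t=(M_tx_t)_{j_t}$.

**Assumption 1.** We have $\|u\|_2^2\le d$, and $\|\varphi_t(j,i)\|_2\le1$ and $|M_t(j,i)|\le1$ for all $t,i,j$.

A fixed matrix game satisfies this assumption with $d=\binom n2$ and $u=(M_{ji})_{j<i}$. For $j<i$, the feature $\varphi_t(j,i)$ is the basis vector of the pair $(j,i)$. We identify skew-symmetric matrices with vectors in $\mathbb R^d$ in this way throughout.

## 3 Second-Order Copycat

This section gives the first algorithm and a template bound that holds against every opponent.

### 3.1 Algorithm description

Define the *residual* $g_t=\sum_i(x_t)_i\,\varphi_t(j_t,i)$. The learner can compute it, and it satisfies $\|g_t\|_2\le1$ and $r_t=\langle u,g_t\rangle$.

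> **Algorithm 1: Second-Order Copycat**
>
> Input: $Q\ge32d$. Set $A_0=I$ and $\zeta_0=0$. For $t=1,2,\dots$:
>
> 1. Set $w_t=A_{t-1}^{-1}\zeta_{t-1}$ and $\widehat M_t(j,i)=\langle w_t,\varphi_t(j,i)\rangle$.
> 2. Announce a mixed strategy $x_t$ with $\widehat M_tx_t\le0$, chosen by a fixed rule.
> 3. Observe $j_t$ and set $\zeta_t=\zeta_{t-1}+g_t$.
> 4. If $g_t=0$, set $A_t=A_{t-1}$. Otherwise set $s_t=\|g_t\|_{A_{t-1}^{-1}}$, $\kappa_t=1+2/(Qs_t)$, and $A_t=A_{t-1}+\kappa_tg_tg_t^\top$.

Whatever the opponent does, Step 2 gives the sign condition
$$\langle w_t,g_t\rangle=(\widehat M_tx_t)_{j_t}\le0.\tag{1}$$
Rounds with $g_t=0$ cost nothing and change nothing, so we omit them from the analysis.

### 3.2 Template loss bound

Let
$$D=2d\ln(1+Q),\qquad\Gamma_T=\sum_{t=1}^T|r_t|,\qquad\mu_t=g_t^\top A_t^{-1}g_t .$$
Since $Q\ge32d$, we have $d\le D\le2dQ\le Q^2/16$.

**Theorem 1 (Bounded loss).** Under Assumption 1, against any opponent and for every $T$, Algorithm 1 satisfies
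$$R_T\le\sqrt D\left(\sqrt{d+\Gamma_T}+\frac{2\Gamma_T}{Q}\right).\tag{2}$$
If the opponent is non-losing, then $R_T\le8D$. For matrix games with $Q=32d$, this is $O(n^2\log n)$.

*Proof.* Cauchy–Schwarz and Lemmas 1 and 2 below give
$$R_T=\langle u,\zeta_T\rangle\le\|u\|_{A_T}\|\zeta_T\|_{A_T^{-1}}\le\|u\|_{A_T}\Big(\sum_t\mu_t\Big)^{1/2}\le\|u\|_{A_T}\sqrt D .$$
We have both $|r_t|\le1$ and $|r_t|\le s_t\|u\|_{A_{t-1}}\le s_t\|u\|_{A_T}$. Hence
$$\|u\|_{A_T}^2=\|u\|_2^2+\sum_tr_t^2+\frac2Q\sum_t\frac{r_t^2}{s_t}\le d+\Gamma_T+\frac{2\Gamma_T}Q\|u\|_{A_T}.$$
This implies $\|u\|_{A_T}\le\sqrt{d+\Gamma_T}+2\Gamma_T/Q$, which proves (2).

For a non-losing opponent, $\Gamma_T=R_T$. We have
$$\sqrt{Dd}\le D,\qquad\sqrt{DR_T}\le D+R_T/4,\qquad2\sqrt D/Q\le1/2.\tag{3}$$
Substituting these into (2) gives $R_T\le2D+3R_T/4$. ∎

#### 3.2.1 Potential inequality

The first lemma extends [18, Lemma 2] to weighted updates.

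**Lemma 1.** $\|\zeta_T\|_{A_T^{-1}}^2\le\sum_{t=1}^T\mu_t$.

*Proof.* The Sherman–Morrison formula gives
$$A_t^{-1}g_t=\frac{A_{t-1}^{-1}g_t}{1+\kappa_ts_t^2}.\tag{4}$$
Using $A_t\succeq A_{t-1}$ and (1), we obtain
$$\|\zeta_t\|_{A_t^{-1}}^2=\|\zeta_{t-1}\|_{A_t^{-1}}^2+\frac{2\langle w_t,g_t\rangle}{1+\kappa_ts_t^2}+\mu_t\le\|\zeta_{t-1}\|_{A_{t-1}^{-1}}^2+\mu_t .$$
Now sum over $t$. ∎

#### 3.2.2 Bounded trace potential

The weights $\kappa_t$ allow us to replace the usual log-determinant by a bounded potential.

**Lemma 2.** $\sum_{t=1}^T\mu_t\le D$ for every $T$.

*Proof.* Define
$$\psi(a)=\int_1^a\frac{dv}{v(1+\sqrt v/Q)},\qquad\chi(\mu)=\frac{\mu}{1+1/(Q\sqrt\mu)},\qquad\chi(0)=0.$$
The function $\psi$ is increasing and concave, with $\psi(1)=0$, $\psi(\infty)=2\ln(1+Q)$, and $\psi'(a)=\chi(1/a)$. The function $\chi$ is convex, because $\chi'(\mu)=1-(p+p^2)/2$, where $p=1/(1+Q\sqrt\mu)$ decreases in $\mu$.

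The map $A\mapsto\operatorname{tr}\psi(A)$ is concave, so
$$\operatorname{tr}\psi(A_t)-\operatorname{tr}\psi(A_{t-1})\ge\kappa_t\,g_t^\top\chi(A_t^{-1})g_t\ge\kappa_t\chi(\mu_t).$$
The last step is Jensen's inequality in an eigenbasis of $A_t$, with the remaining weight $1-\|g_t\|_2^2$ placed at zero.

Since $s_t\le1$, we have $\kappa_ts_t^2\le3$, and (4) gives $\mu_t\ge s_t^2/4$. Thus $\kappa_t\ge1+1/(Q\sqrt{\mu_t})$, or equivalently $\kappa_t\chi(\mu_t)\ge\mu_t$. Summing yields $\sum_t\mu_t\le\operatorname{tr}\psi(A_T)\le D$. ∎

## 4 Robustness to losing moves

For a general opponent, let $\Delta_T=\sum_{t=1}^T\max\{-r_t,0\}$ be the amount it concedes. This is at most $T$. It is also at most the opponent's total shortfall from best responding.

**Theorem 2 (Robust bound).** Under Assumption 1, against any opponent and for every $T$, Algorithm 1 satisfies
$$R_T\le8D+6\sqrt{D\Delta_T}+\frac{16\sqrt D\,\Delta_T}{Q}.\tag{5}$$

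*Proof.* We may assume $R_T>0$. Substitute $\Gamma_T=R_T+2\Delta_T$ into (2) and apply (3). This gives
$$R_T\le2D+\tfrac34R_T+\sqrt{2D\Delta_T}+4\sqrt D\,\Delta_T/Q .$$
Rearranging proves (5). ∎

With $Q=\max\{32d,\sqrt T\}$, we get $R_T\le8D+22\sqrt{D\Delta_T}$ without knowing $\Delta_T$. This is the first row of Table 1. Together with $R_T\le T$, it recovers the bound of [9] up to a logarithmic factor.

## 5 Lower bound

We now show that the quadratic dependence on $n$ in Theorem 1 is necessary.

**Theorem 3 (Lower bound).** There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $T$, and every randomized learner, there are a matrix game and an opponent with $r_t\ge f(x_t)/72$ in all rounds such that
$$\mathbb E[R_T]\ge c\min\{T,\;n^2/\ln^2n\}.$$

### 5.1 A random game

Let $b$ be a sufficiently large absolute integer constant, and set
$$\gamma=\tfrac1{500},\qquad K=\lfloor\tfrac14\log_2n\rfloor,\qquad L=\lceil256\gamma^{-2}\ln n\rceil,\qquad m=\lfloor n/(2bL)\rfloor .$$

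**Hidden sets.** Fix $2m$ disjoint groups of actions $C_1,\dots,C_m,F_1,\dots,F_m$, each consisting of $L$ cells of $b$ actions. A *random transversal* of a group contains one uniformly random action from each of its cells, chosen independently. Draw the following sets independently:

- for each $k\in[m]$, a random transversal $U_k$ of $C_k$;
- for each $(k,l)\in[m]^2$, a random transversal $V_{k,l}$ of $F_l$.

Write $U=\bigcup_kU_k$, $F=\bigcup_lF_l$, and $V_k=\bigcup_lV_{k,l}$. Define
$$G_{ij}=\begin{cases}
2\operatorname{sgn}(l-l')&i\in F_l,\ j\in F_{l'},\\
4\operatorname{sgn}(k-k')&i\in U_k,\ j\in U_{k'},\\
-1&i\in U_k,\ j\in V_k,\\
3&i\in U_k,\ j\in F\setminus V_k,\\
4&i\in U,\ j\notin U\cup F,
\end{cases}\tag{6}$$
where $\operatorname{sgn}(0)=0$. Extend $G$ by skew-symmetry and set its remaining entries to zero.

**The game.** Let $P$ be an independent random tournament, that is, a skew-symmetric matrix with independent uniform signs above the diagonal. The game is
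$$M=\tfrac12(P+\gamma G).$$

**The schedule.** Identify the rounds $t=1,\dots,m^2$ with the pairs $(k,l)$ in lexicographic order. For round $t=(k,l)$, define three objects:

- $G^t$ is the matrix given by (6) after replacing the sets $U_{k'}$ with $k'>k$, and the sets $V_{k',l'}$ with $(k',l')>(k,l)$, by empty sets.
- $y_t$ is the uniform distribution on $U_k\cup V_{k,l}$.
- $B_t=\bigcup_{k'>k}U_{k'}\cup\bigcup_{l'\ge l}V_{k,l'}$.

The next lemma says that $y_t$ beats every strategy that puts little weight on $B_t$.

**Lemma 3.** For every mixed strategy $x$ and every $i\in U_k\cup V_{k,l}$,
$$y_t^\top G^tx\ge\tfrac12-x(B_t),\qquad(Gx)_i\ge(G^tx)_i-8x(B_t).$$

*Proof.* For $i\in U_k$ and $i'\in V_{k,l}$, definition (6) gives the following values.

| Column $j$ | $G^t_{ij}$ | $G^t_{i'j}$ |
|---|---|---|
| $U_{k'}$ with $k'<k$ | $4$ | $\ge-3$ |
| $U_k$ | $0$ | $1$ |
| $V_{k,l'}$ with $l'<l$ | $-1$ | $2$ |
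| $V_{k,l}$ | $-1$ | $0$ |
| any other action in $F$ | $3$ | $\ge-2$ |
| any remaining action | $4$ | $0$ |

The two values sum to at least $1$, except on $V_{k,l}\subseteq B_t$, where they sum to $-1$. Since $|U_k|=|V_{k,l}|$, the first inequality follows.

For the second, the rows of $G$ and $G^t$ indexed by $U_k\cup V_{k,l}$ agree in all columns outside $B_t$. All entries of both matrices lie in $[-4,4]$. ∎

### 5.2 The opponent

Consider the following *script* for round $t=(k,l)$, with ties broken by smallest index.

1. If $\max_j(Px_t)_j\ge5\gamma$, play an action attaining this maximum.
2. Otherwise, play an action $i\in U_k\cup V_{k,l}$ that maximizes $((P+\gamma G^t)x_t)_i$.

The script never consults a set scheduled for a later round, so the learner must choose $x_t$ without information about $B_t$. Appendix A uses this to prove the following lemma.

**Lemma 4.** Suppose any learner plays against the script. With probability $1-o(1)$ as $n\to\infty$, uniformly over learners, both of the following hold for all $t\le m^2$:

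- (a) Every coordinate of $y_t^\top P$ is at least $-\gamma/8$.
- (b) If $\max_j(Px_t)_j<5\gamma$, then $x_t(B_t)\le1/36$.

*Proof of Theorem 3.* Work on the event in Lemma 4, and let $p=\max_j(Px_t)_j$. We always have $f(x_t)\le(p+4\gamma)/2$.

If $p\ge5\gamma$, the script earns at least $(p-4\gamma)/2$. This is at least $\gamma/2$ and at least $f(x_t)/9$.

If $p<5\gamma$, the scripted action does at least as well in $P+\gamma G^t$ as the mixture $y_t$. Lemmas 3 and 4 then give
$$2r_t\ge y_t^\top(P+\gamma G^t)x_t-8\gamma x_t(B_t)\ge-\frac\gamma8+\frac\gamma2-9\gamma x_t(B_t)\ge\frac\gamma8 .$$
Here $f(x_t)\le9\gamma/2$. In both cases, therefore, $r_t\ge\max\{\gamma/16,\ f(x_t)/72\}$.

The actual opponent follows the script as long as $t\le m^2$ and the scripted action earns at least $f(x_t)/72$. From the first round in which either condition fails, it best-responds. It always satisfies the requirement of the theorem, and on the event in Lemma 4 it agrees with the script for $m^2$ rounds. Hence
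$$\mathbb E[R_T]\ge(1-o(1))\,\frac\gamma{16}\min\{T,m^2\}.$$
By averaging, some fixed choice of $P$ and the hidden sets achieves this bound. Finally, $m=\Theta(n/\ln n)$. ∎

## 6 Best-responding opponents

Theorem 3 shows that loss substantially below $n^2$ requires more than constant-factor optimality of the replies. Exact optimality suffices.

### 6.1 Algorithm description

Let $d=\binom n2$. We use a standard center-of-gravity cut. Given a convex body $W\subseteq\mathbb R^d$, a vector $g$, and a tolerance $\eta$, the *test* acts as follows:

- If $\max_{v\in W}\langle v,g\rangle\le\eta$, it *accepts* $g$.
- Otherwise it *rejects* $g$ and replaces $W$ by $W\cap\{v:\langle v,g\rangle\ge-\eta/(4d)\}$.

> **Algorithm 2: Anchored Copycat**
>
> **Phase I.** Set $N_0=0\in\mathbb R^n$. For $t=1,\dots,n^2+1$:
>
> 1. Draw $\xi_t$ uniformly from $[\sqrt n,2\sqrt n]^n$, and announce $x_t\propto N_{t-1}+\xi_t$.
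> 2. Observe $j_t$ and set $N_t=N_{t-1}+e_{j_t}$.
>
> **Phase II.** Set the anchor $a=x_{n^2+1}$. For each epoch $k=0,1,\dots$, set $\lambda_k=2^{-k}/\sqrt n$ and $W=[-1,1]^d$. Repeat these steps until $\lceil3/\lambda_k\rceil$ rounds have been accepted:
>
> 1. Let $C$ be the skew-symmetric matrix given by the centroid of $W$. Find a mixed strategy $z$ such that $x=(1-\lambda_k)a+\lambda_kz$ satisfies $(e_j-z)^\top Cx\le0$ for all $j$.
> 2. Announce $x$ and observe $j$. Let $g\in\mathbb R^d$ represent the functional $V\mapsto(e_j-z)^\top Vx$ on skew-symmetric matrices.
> 3. Test $g$ with tolerance $\lambda_k^3$. If it is accepted, set $a=x$.

The strategy $z$ exists. Indeed, the matrix
$$\widetilde C_{ji}=\lambda_kC_{ji}+(1-\lambda_k)\big((Ca)_j-(Ca)_i\big)$$
is skew-symmetric, and $(\widetilde Cz)_j=(e_j-z)^\top Cx$.

### 6.2 Loss bound

**Theorem 4 (Subquadratic loss).** Against any best-responding opponent, Algorithm 2 satisfies
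$$\mathbb E\sum_{t=1}^\infty r_t=O(n^{3/2}\log n).$$

*Proof.* By Lemma 5 below, Phase I has expected loss $O(n^{3/2}\log n)$, and the first anchor $a_0$ satisfies $\mathbb Ef(a_0)\le3.5/\sqrt n$.

Consider epoch $k$. Each tested vector satisfies $\|g\|_1\le2$ and $\langle C,g\rangle\le0$. Because $j$ is a best response, it also satisfies $\langle M,g\rangle=(e_j-z)^\top Mx\ge0$. By Lemma 6 below, the epoch has $O(n^2(\log n+k))$ rejected rounds, and $\langle M,g\rangle\le\lambda_k^3$ in every accepted round. Since $z^\top Mz=0$, an accepted round satisfies
$$f(x)=(e_j-z)^\top Mx+(1-\lambda_k)z^\top Ma\le\lambda_k^3+(1-\lambda_k)f(a).\tag{7}$$

Let $a_k$ be the anchor at the start of epoch $k$. After $i$ acceptances, (7) bounds the exploitability of the anchor by $(1-\lambda_k)^if(a_k)+\lambda_k^2$. In particular,
$$f(a_{k+1})\le f(a_k)/8+4^{-k}/n .$$
Put $\epsilon=f(a_0)+8/n$. By induction $f(a_k)\le4^{-k}\epsilon$, so every anchor in epoch $k$ has exploitability at most $2\cdot4^{-k}\epsilon$.

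There are at most $4/\lambda_k$ accepted rounds in the epoch, and they cost at most $8\sqrt n\,2^{-k}\epsilon$ in total. By convexity of $f$, each rejected round costs at most
$$f(a)+\lambda_k\le2^{-k}(2\epsilon+n^{-1/2}).$$
Summing over $k$, Phase II costs $O\big((\epsilon+n^{-1/2})\,n^2\log n\big)$. The theorem follows because $\mathbb E\epsilon=O(n^{-1/2})$. ∎

Inequality (7) is a discrete counterpart of the exponential convergence of continuous best-response dynamics [16].

#### 6.2.1 Perturbed imitation

Phase I is analyzed with the stability argument for following the perturbed leader [17]. Here the opponent carries out the maximization.

**Lemma 5.** For $t\le n^2+1$,
$$\mathbb Ef(x_t)\le\frac{1.5\,n^{3/2}}{t-1+n^{3/2}}+\frac2{\sqrt n}.$$

*Proof.* Let $\bar f(N)=\mathbb E_\xi f(N+\xi)$, with $\xi$ distributed as $\xi_t$. Condition on the history before $\xi_t$ is drawn. Write $N=N_{t-1}$, and let $q$ be the conditional distribution of $j_t$.

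The function $f$ is differentiable almost everywhere. At a point of differentiability, the row of $M$ belonging to any best response equals the gradient. Hence $\mathbb E_\xi\nabla f(N+\xi)=M^\top q$, however ties are broken.

Fix $j$. The densities of $\xi$ and $\xi+e_j$ are at $L^1$ distance $2/\sqrt n$, and $|\partial_jf|\le1$. By convexity,
$$\bar f(N+e_j)-\bar f(N)\le\mathbb E_\xi\,\partial_jf(N+e_j+\xi)\le(M^\top q)_j+2/\sqrt n .$$
Average over $j\sim q$ and use $q^\top M^\top q=0$. The expected increase of $\bar f$ in each round is then at most $2/\sqrt n$.

Since $\bar f(0)\le\mathbb E\|\xi\|_1=1.5\,n^{3/2}$, we obtain
$$\mathbb Ef(N_{t-1}+\xi_t)\le1.5\,n^{3/2}+2(t-1)/\sqrt n .$$
The claim follows from the homogeneity and nonnegativity of $f$, because $\|N_{t-1}+\xi_t\|_1\ge t-1+n^{3/2}$. ∎

#### 6.2.2 Number of rejections

The remaining lemma is a volume argument, which we prove in Appendix B.

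**Lemma 6.** Let $u\in[-1,1]^d$ and $\eta\in(0,1]$. Starting from $W=[-1,1]^d$, apply the test to a sequence of vectors $g$. Suppose each satisfies $\|g\|_1\le4$ and $\langle c,g\rangle\le0\le\langle u,g\rangle$, where $c$ is the centroid of the current $W$. Then every accepted vector has $\langle u,g\rangle\le\eta$, and at most $5d\ln(32d/\eta)$ vectors are rejected.

## 7 Applications

### 7.1 Markov games

Consider episodes of $H$ steps, with $S$ observable states per step. Each step–state pair has an unknown skew-symmetric payoff matrix in $[-1,1]^{n\times n}$. Transitions are unknown and may depend on both players' actions. The learner runs one copy of Algorithm 1 for each step, with $d=S\binom n2$ and one block of coordinates per state. These copies determine its policy before each episode begins.

An opponent who best-responds to this policy may make losing moves in order to reach more profitable states. Theorem 2 lets us charge those moves to its later gains.

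**Corollary 1.** Suppose that in every episode the opponent maximizes its expected payoff for that episode against the learner's policy. With $Q=242H^2d$, the learner's expected loss over any number of episodes is at most
$$121H^2D=O\big(H^2Sn^2\log(HSn)\big).$$

*Proof.* Let $r_{t,h}$ be the loss at step $h$ of episode $t$. Let $\mathcal F_{t,h}$ contain the history through the opponent's action at that step. The opponent could earn zero from any state by copying the learner's mixed strategies. Its optimality therefore implies
$$\mathbb E\Big[\sum_{h'\ge h}r_{t,h'}\,\Big|\,\mathcal F_{t,h}\Big]\ge0 .$$
Applying this at steps $h$ and $h+1$ gives
$$\max\{-r_{t,h},0\}\le\mathbb E\Big[\sum_{h'>h}r_{t,h'}\,\Big|\,\mathcal F_{t,h}\Big].$$

Set $\Lambda_h=\mathbb E\sum_t\sum_{h'\ge h}r_{t,h'}\ge0$, with $\Lambda_{H+1}=0$. The expected amount conceded to copy $h$ is thus at most $\Lambda_{h+1}$. If $\Lambda_{h+1}\le Q^2$, then (5) and Jensen's inequality give
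$$\Lambda_h\le\Lambda_{h+1}+8D+22\sqrt{D\Lambda_{h+1}}\le\big(\sqrt{\Lambda_{h+1}}+11\sqrt D\big)^2 .$$
We have $121H^2D\le242H^2dQ=Q^2$. Backward induction therefore gives $\sqrt{\Lambda_h}\le11(H-h+1)\sqrt D$ for all $h$. ∎

### 7.2 Nash equilibria from best-response queries

Consider an unknown bimatrix game $(X,Y)$ with $X,Y\in[-1,1]^{n\times n}$. A query specifies a mixed strategy of one player and returns only the identity of a best response of the other. An *$\varepsilon$-well-supported equilibrium* is a strategy pair in which every action played with positive probability is within $\varepsilon$ of a best response.

**Corollary 2.** For $\varepsilon\in(0,1)$, such an equilibrium can be found with $O(n^2\log(n/\varepsilon))$ queries. For a sufficiently small constant $\varepsilon$, every randomized algorithm needs $n^{2-o(1)}$ queries.

*Proof.* Use the test with $d=2n^2$ and $\eta=\varepsilon^2/(16n)$. Compute a Nash equilibrium $(x,y)$ of the game at the centroid, and query best responses $i$ to $y$ and $j$ to $x$. Test the functional
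$$(X',Y')\mapsto(e_i-x)^\top X'y+x^\top Y'(e_j-y).$$
The conditions of Lemma 6 hold. Within $O(n^2\log(n/\varepsilon))$ repetitions a pair is accepted, and neither player can then gain more than $\eta$ by deviating.

Now delete all probabilities below $\theta=\varepsilon/(8n)$ and renormalize. Each retained action was within $\eta/\theta=\varepsilon/2$ of a best response. Each strategy moves by at most $2n\theta$ in $\ell_1$, so these gaps grow by at most $4n\theta=\varepsilon/2$.

For the lower bound, Göös and Rubinstein [12] prove that finding an $\varepsilon$-approximate Nash equilibrium requires $n^{2-o(1)}$ bits of randomized communication for some constant $\varepsilon>0$, when each player holds its own matrix. With shared randomness, the players can simulate a query algorithm using $\lceil\log_2n\rceil$ bits per query. ∎

This removes the restriction in [10] that one player have a constant number of actions.

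## 8 Implementation and computational considerations

**Algorithm 1.** The inverse of $A_t$ can be maintained by rank-one updates. In a matrix game, each round takes $O(n^4)$ arithmetic operations and one linear program of size $n\times n$, independently of $T$.

**Algorithm 2.** Phase I takes $O(n)$ time per round. Each round of Phase II solves two linear programs and computes a centroid. Theorem 4 is stated for exact centroids, which are expensive to compute. Its proof only needs a point such that every hyperplane through it leaves at most $2/3$ of the volume on either side, in which case the constant $5$ in Lemma 6 becomes $7$. Such points can be found with high probability by random walks [3].

**Corollary 2** bounds queries only, since it computes Nash equilibria of known general-sum games.

## 9 Conclusion

Against non-losing opponents, the price of not knowing a symmetric zero-sum game is $\widetilde\Theta(n^2)$, however long play continues. Against exact best responses it is at most $O(n^{3/2}\log n)$.

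Several limitations remain. We have no matching lower bound for exact best responses, and the optimal exponent there may be below $3/2$. Theorems 1 and 3 differ by a factor of $\log^3n$, and the constants in Theorem 3 make it a purely asymptotic statement. Finally, the non-losing condition concerns the opponent's realized action. An opponent who only breaks even on average over its own randomization is covered by Theorem 2, but not by the horizon-independent bounds.

## References

The recent preprints marked † are cited from memory, for attribution only. No proof relies on them.

1. D. Ablin and A. Cohen. Playing Markov games without observing payoffs. arXiv:2509.00179, 2025.
2. Alanqary et al. Learning to recommend in unknown games. Preprint, 2026.†
3. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.
4. A. Blum and M. Dutz. Winning without observing payoffs: Exploiting behavioral biases to win nearly every round. arXiv:2404.00150, 2024.
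5. Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. Preprint, 2026.†
6. N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.
7. C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.
8. P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 1963.
9. M. Feldman, A. Kalai, and M. Tennenholtz. Playing games without observing payoffs. *Innovations in Computer Science*, 2010.
10. P. W. Goldberg and F. J. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best-response queries. *ACM Transactions on Economics and Computation*, 2021.
11. S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
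12. M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
13. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.
14. A. Gupta et al. Optimal and efficient online inverse optimization. Preprint, 2026.†
15. E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
16. J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B*, 2006.
17. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
18. S. Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026.
19. S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. Preprint, 2026.†
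20. S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*, 2025.

## Appendix A: Proof of Lemma 4

**Part (a).** Condition on the hidden sets. Each coordinate of $2L\,y_t^\top P$ is a sum of at most $2L$ independent signs. By Hoeffding's inequality,
$$\Pr\big[(y_t^\top P)_j<-\gamma/8\big]\le e^{-L\gamma^2/64}\le n^{-4}.$$
There are at most $n^3$ pairs $(t,j)$, so (a) fails with probability at most $1/n$.

**Part (b), large coordinates.** We use a version of Erdős's argument for random tournaments [8]. For $Z\subseteq[n]$ with $|Z|\le K$, let
$$E_Z=\{i\notin Z:P_{ij}=1\text{ for all }j\in Z\}.$$
The size of $E_Z$ is binomial, with mean at least $(n-K)n^{-1/4}\ge2\sqrt n$ for large $n$. Hence $|E_Z|\ge\sqrt n$ except with probability $e^{-\sqrt n/4}$.

Condition on all entries of $P$ with an index in $Z$, and suppose $|E_Z|\ge\sqrt n$. For each $j\notin Z$, Hoeffding's inequality gives $\sum_{i\in E_Z}P_{ij}\ge-\gamma|E_Z|$ except with probability $e^{-\gamma^2\sqrt n/2}$. There are only $e^{O(\log^2n)}$ pairs $(Z,j)$, so all of these statements hold together with probability $1-o(1)$.

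On this event, take any mixed strategy $x$ and let $Z=\{j:x_j>1/K\}$, so that $|Z|\le K$. Averaging over the rows in $E_Z$ gives $\max_i(Px)_i\ge x(Z)-\gamma$. Consequently,
$$\max_i(Px)_i<5\gamma\quad\Longrightarrow\quad x(Z)<6\gamma<1/72.\tag{8}$$

**Part (b), small coordinates.** Fix $t=(k,l)$. Condition on the learner's randomness, on $P$, on $U_1,\dots,U_k$, and on all $V_{k',l'}$ with $(k',l')<(k,l)$. By induction over the rounds, these determine all earlier scripted moves and hence $x_t$.

Under this conditioning, $B_t$ consists of one independent uniform action from each of a collection of disjoint cells. Therefore
$$\Sigma_t=K\sum_{j\in B_t}(x_t)_j\,\mathbf 1\{(x_t)_j\le1/K\}$$
is a sum of independent variables in $[0,1]$, with mean at most $K/b$. The Chernoff bound gives
$$\Pr[\Sigma_t\ge K/72]\le(72e/b)^{K/72}\le n^{-3}$$
for a sufficiently large absolute constant $b$, since $K\ge\frac18\log_2n$ for large $n$.

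Thus, except with probability $1/n$, the small coordinates contribute at most $1/72$ to $x_t(B_t)$ in every round $t\le m^2$. Together with (8), this proves (b). ∎

## Appendix B: Proof of Lemma 6

Let $\rho=\eta/(4d)$ and $W_0=[-1,1]^d$. For every $v\in W_0$ and every tested $g$, we have $|\langle v-u,g\rangle|\le8$. Since $\langle u,g\rangle\ge0$, the set $u+(\rho/8)(W_0-u)$ survives every cut. In particular $u\in W$ throughout, which proves the claim about accepted vectors. Moreover,
$$\operatorname{vol}(W)\ge\Big(\frac{\eta}{32d}\Big)^d\operatorname{vol}(W_0).\tag{9}$$

Now suppose $g$ is rejected. Grünbaum's theorem [13] states that every halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Since $\langle c,g\rangle\le0$, the set $W^+=\{v\in W:\langle v,g\rangle\ge0\}$ has volume at most $(1-1/e)\operatorname{vol}(W)$.

Let $v^*$ maximize $\langle\cdot,g\rangle$ over $W$, and let $\beta>\eta$ be the maximum value. The homothety with center $v^*$ and ratio $\beta/(\beta+\rho)$ maps the updated body into $W^+$. The rejection therefore multiplies the volume by at most
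$$(1+\rho/\beta)^d(1-1/e)\le e^{1/4}(1-1/e)<e^{-1/5}.$$
Comparing with (9), there are at most $5d\ln(32d/\eta)$ rejections. ∎
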